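# Non-Convex Distributed Learning with Gradient Oracles: Tight Bit Complexity in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $n\ge2$ workers must upload to find a point with $\|\nabla f(x)\|^2\le\varepsilon$, where $f$ is the average of their functions on $\mathbb R^d$. Each local function has curvature between $-\ell$ and $L$, with $L\le\ell\le\infty$, and each worker may query its gradient oracle $q$ times. Let $N=L\Delta/\varepsilon$, where $\Delta$ bounds the initial suboptimality. For $q\gtrsim N\gtrsim\sqrt n\log n$ and $d\gtrsim n^2N\log(nNq)$, we (i) prove that every randomized protocol, with any encoding and a free downlink, needs $\Omega(dN\min\{n,\sqrt{n\ell/L}\})$ bits, and (ii) give a quantized method that matches this bound up to a constant. In this regime it follows that (iii) for $L$-Lipschitz gradients, quantization saves a factor of order $\sqrt n$ and no more over gradient descent at one bit per coordinate, and (iv) if smoothness means only the upper quadratic bound, it saves at most a constant factor.

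## 1 Introduction

When training data are held by many devices, sending gradients to a server can cost more than computing them. We consider the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\tag{1}$$

where worker $i$ has oracle access to a possibly non-convex function $f_i$. No similarity between the $f_i$ is assumed. We suppose that $f(0)-\inf f\le\Delta$ and look for a point with $\|\nabla f(x)\|^2\le\varepsilon$. For $L$-smooth $f$, gradient descent finds one in $O(N)$ steps, where $N:=L\Delta/\varepsilon$, and uploads $O(ndN)$ coordinates.

### 1.1 The Limits of Quantization

Horváth et al. (2019) proposed VR-DIANA, which accepts any unbiased quantization operator with relative variance $\omega$. With $m$ components per worker, their non-convex bound is $O((1+\omega/n)^{1/2}(m^{2/3}+\omega+1)N)$ iterations. Random sparsification sends $d/(\omega+1)$ coordinates per message, so the resulting bound on the total upload is at best of order $ndN$. MARINA (Gorbunov et al., 2021) and DASHA (Tyurin and Richtárik, 2022) later reduced it to $\sqrt n\,dN$ for $L$-Lipschitz gradients.

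Horváth et al. define smoothness by the upper quadratic bound alone (their Definition 2), although their non-convex proof uses Lipschitz gradients. The two notions agree for convex functions, and gradient descent needs only the weaker one. Without convexity they can be far apart. For example, the Gaussian mixture loss $-\log\sum_c\exp(-\|x_c-a\|^2/2)$ has curvature at most $1$, while its negative curvature is unbounded.

We ask how far the cost $ndN$ can be reduced under either notion, by any method and any encoding. If the local curvature lies in $[-\ell,L]$, the answer in high dimension is the factor

$$\theta:=\max\big\{1,\sqrt{nL/\ell}\big\}\in[1,\sqrt n].\tag{2}$$

### 1.2 Contributions

**Arbitrary protocols.** We prove that $\Omega(ndN/\theta)$ uploaded bits are necessary when $N\gtrsim\theta$ and $d\gtrsim n^2N\log(nNq)$, where $q$ bounds the number of oracle calls per worker (Theorem 2). The bound allows biased or correlated compressors, error feedback and local steps. It makes no span or zero-respecting assumption.

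**A matching method.** We give a quantized majorization method that takes $O(N)$ iterations and uploads $O(ndN/\theta)$ bits, plus two overhead terms (Corollary 1). The overheads are absorbed when $N\gtrsim\theta\log n$ and $d$ is as above. The method also covers $\ell=\infty$, where gradient differences cannot be bounded by step lengths.

**Lipschitz and one-sided smoothness.** In this regime, the communication cost of MARINA and DASHA is optimal for $\ell=L$, up to the cost of encoding one coordinate. Under the definition stated by Horváth et al., the order $ndN$ cannot be improved.

| Result | $\ell=L$ | $L\le\ell\le nL$ | $\ell=\infty$ |
|---|---|---|---|
| VR-DIANA, best case (coordinates) | $n$ | $n\ell/L$ | – |
| MARINA, DASHA (coordinates) | $\sqrt n$ | $\sqrt n\,\ell/L$ | – |
| Upper bound, Corollary 1 (bits) | $\sqrt n$ | $\sqrt{n\ell/L}$ | $n$ |
| Lower bound, Theorem 2 (bits) | $\sqrt n$ | $\sqrt{n\ell/L}$ | $n$ |

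*Table 1. Total upload in units of $dN$, up to constants, in the regime of Corollary 2. The first two rows apply the published bounds with Lipschitz constant $\ell$.*

## 2 Related Work

### 2.1 Quantization in Distributed Learning

DIANA (Mishchenko et al., 2019; Horváth et al., 2019) quantizes the difference between a gradient and a learned shift. MARINA and DASHA quantize differences of consecutive gradients. Our method combines the message rule of DASHA with the incremental majorants of MISO (Mairal, 2015). The new step in the analysis is that the variance of the random refreshes pays for the quantization error.

Separate upper and lower curvature bounds have been used to count gradient evaluations in finite sums (Allen-Zhu, 2017; Condat and Richtárik, 2025). The product of the two bounds already appears in those works.

### 2.2 Lower Bounds on Communication

Huang et al. (2022) prove a non-convex lower bound of $\Omega((1+\omega)N)$ rounds for zero-respecting methods with adversarially chosen compressors. He et al. (2023) treat independent compressors and linear-spanning methods on convex problems. These results do not apply to a method that chooses its own encoding.

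Lower bounds for arbitrary encodings go back to Tsitsiklis and Luo (1987); see Korhonen and Alistarh (2021) for many workers. They need no limit on oracle calls, but concern convex problems and grow only logarithmically in $1/\varepsilon$. We know of no earlier lower bound of order $d/\varepsilon$ bits for smooth non-convex problems, even for two workers.

### 2.3 Hard Instances

We take hidden random directions and a bounded radial map from Carmon et al. (2020). Peng et al. (2026) spread each direction of a gated chain over all components of a finite sum, and obtain the factor $\sqrt n$ in query complexity under individual smoothness. Wu et al. (2026) use normalized sums of private directions for minimax problems. Our keys are sums of the same kind.

Recovering one key is a distributed mean estimation problem, whose cost is known to be of order $nd$ (Zhang et al., 2013; Suresh et al., 2017). We prove the version we need, with exponentially small success probability. Our contribution is an instance that forces this full cost at every stage.

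## 3 General Definitions

Norms are Euclidean for vectors and spectral for matrices. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Definition 1 ($(L,\ell)$-smoothness).** A differentiable function $g$ is $(L,\ell)$-smooth if, for all $x,w$,

$$-\frac\ell2\|x-w\|^2\le g(x)-g(w)-\langle\nabla g(w),x-w\rangle\le\frac L2\|x-w\|^2 .$$

For $\ell=\infty$ the left inequality is dropped. For $\ell=L$ the definition says that $\nabla g$ is $L$-Lipschitz.

**Assumption 1.** We have $n\ge2$ and $0<L\le\ell\le\infty$, each $f_i$ is $(L,\ell)$-smooth, and $f(0)-\inf f\le\Delta$.

**Definition 2 (protocol).** All parties know the problem parameters, share a random seed and see every uploaded bit. They repeat two steps.

1. Each worker $i$ may make adaptive queries. A query at $x$ returns $f_i(x)$ and $\nabla f_i(x)$.
2. The seed and the uploaded bits determine whether the protocol stops and, if not, which worker uploads the next bit.

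A worker's queries and bits are arbitrary measurable functions of the seed, the uploaded bits and its own earlier oracle answers. The output $\hat x$ is a function of the seed and the uploaded bits.

An *$(S,q)$-protocol* uses at most $S$ bits in total and at most $q\ge1$ queries per worker, whatever the answers. It is *$\varepsilon$-accurate* if $\Pr(\|\nabla f(\hat x)\|^2\le\varepsilon)\ge1/2$ on every instance satisfying Assumption 1.

**Remark 1.** Workers can compute everything the server knows, so the downlink is free. Silence is not free: a worker that decides on its own to skip a message must signal this with a bit.

## 4 Quantization Operators

To obtain finite messages, we allow a small additive term in the usual variance bound.

**Definition 3 ($(\omega,\nu)$-quantization).** A random map $Q:\mathbb R^d\to\mathbb R^d$ is an $(\omega,\nu)$-quantization if, for all $v$,

$$\mathbb E\,Q(v)=v,\qquad\mathbb E\|Q(v)-v\|^2\le\omega\|v\|^2+\nu^2 .$$

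The case $\nu=0$ is the class of Horváth et al. The following example uses the standard one-bit Gaussian estimator (see Plan and Vershynin, 2013).

**Example 1 (random signs).** Draw standard Gaussian vectors $G_1,\dots,G_b$ from the seed. Independently, round $\|v\|$ without bias to a neighboring point $\hat r$ of the grid $\mu\mathbb Z$, where $\mu>0$. Then

$$Q(v)=\hat r\,\sqrt{\frac\pi2}\;\frac1b\sum_{j=1}^b\operatorname{sign}(\langle G_j,v\rangle)\,G_j$$

is an $(\omega,\nu)$-quantization with $\omega=\pi d/(2b)$ and $\nu^2=(1+\omega)\mu^2/4$. It has a prefix-free encoding of length at most $b+1+2\log_2(2+\|v\|/\mu)$.

*Proof.* We have $Q(0)=0$. For $v\ne0$, the vectors $\sqrt{\pi/2}\operatorname{sign}(\langle G_j,v\rangle)G_j$ are independent, with mean $v/\|v\|$ and second moment $\pi d/2$. Their average has second moment at most $1+\omega$. Since $\mathbb E\hat r^2\le\|v\|^2+\mu^2/4$, both properties follow. The message consists of the $b$ signs and the Elias gamma code of the integer $1+\hat r/\mu$. ∎

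## 5 Majorization with Arbitrary Quantization

### 5.1 The Algorithm

Under Assumption 1, each *anchor* $w$ gives a majorant of $f_i$,

$$M_i(x;w):=f_i(w)+\langle\nabla f_i(w),x-w\rangle+\frac L2\|x-w\|^2 .$$

Its gradient in $x$ is $Lx-p_i(w)$, where $p_i(w):=Lw-\nabla f_i(w)$. The average of the majorants with anchors $w_i$ is therefore minimized at $\frac1{nL}\sum_ip_i(w_i)$. The server tracks this point from quantized messages.

> **Algorithm 1 (quantized majorization with random anchors).**
>
> **Input:** $\alpha\in(0,1]$, an iteration count $K$, and an estimate $h^0$ of $-\nabla f(0)$. Set $w_i^0=0$ and $h_i^0=p_i^0=p_i(0)$.
>
> **For** $k=0,\dots,K-1$:
> 1. The server broadcasts $x^k=h^k/L$.
> 2. Each worker independently sets $w_i^{k+1}=x^k$ or $w_i^{k+1}=w_i^k$, with probability $1/2$ each, and puts $p_i^{k+1}=p_i(w_i^{k+1})$.
> 3. It forms $\zeta_i^k=p_i^{k+1}-p_i^k+\alpha(p_i^k-h_i^k)$, uploads $\hat\zeta_i^k=Q(\zeta_i^k)$, and sets $h_i^{k+1}=h_i^k+\hat\zeta_i^k$.
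> 4. The server sets $h^{k+1}=h^k+\frac1n\sum_i\hat\zeta_i^k$.
>
> **Output:** $\hat x$ chosen uniformly from $x^0,\dots,x^{K-1}$.

Every call to $Q$ uses fresh randomness.

When $\ell$ is large, local gradients can make large jumps that cancel in the average. Such jumps create quantization error without creating descent. Refreshing a random half of the workers prevents the cancellation, so that the jumps also lower the minimum of the majorant.

### 5.2 Convergence of Algorithm 1

**Theorem 1.** Let Assumption 1 hold. Let $Q$ be an $(\omega,\nu)$-quantization with $\omega\le\theta/20$, let $\alpha=1/(2\omega+1)$, and let $h^0$ be a fixed vector with $\|h^0+\nabla f(0)\|\le\nu$. Then

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{32L\Delta}K+68\nu^2,\qquad\frac1{nK}\sum_{k<K}\sum_{i=1}^n\mathbb E\|\zeta_i^k\|^2\le Cn\Big(\frac{L\Delta}K+\nu^2\Big).$$

**Corollary 1.** For every $d$ and every $N\ge1$, there is an $\varepsilon$-accurate $(S,q)$-protocol with $q\le CN$ and

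$$S\le C\Big(\frac{ndN}\theta+nd\log(nN)+nN\log n\Big).$$

**Remark 2.** An $(\omega,0)$-quantization with larger $\omega$ can be used by averaging $\lceil20\omega/\theta\rceil$ independent copies. With $h^0=-\nabla f(0)$ and $N\ge1$, Theorem 1 then gives $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ after $O((1+\omega/\theta)N)$ messages per worker.

## 6 A Hard Instance for Arbitrary Protocols

### 6.1 The main challenge

The usual non-convex lower bounds hide a chain of $T$ directions that must be discovered in order. Such a chain need not cost $d$ bits per direction. If the directions occupy separate blocks, each has only $d/T$ coordinates. If they are dense, queries may still have norm $\sqrt T$, so a weak correlation with the next direction is enough to advance.

We therefore split the variable as $x=(z,y)$. The part $z$ records progress along a chain. The part $y$ is a register, reused at every stage. At stage $t$, the local gradients pull $y$ in $n$ unrelated directions whose normalized sum is a *key*. The next direction of the chain becomes visible only when $y$ is close to the suitably scaled key in Euclidean distance. Each stage thus poses a new mean estimation problem in dimension about $d/2$.

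### 6.2 The construction

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. For real $r$ and for vectors $w$ of any dimension, put

$$\Phi(r)=\int_{-\infty}^r\psi,\qquad\chi(w)=1-\psi(64\|w\|^2).$$

Then $\Phi$ is convex, vanishes on $(-\infty,1]$, and satisfies $\Phi(r)\le|r|$. The bump $\chi$ equals $1$ for $\|w\|\le1/8$ and $0$ for $\|w\|\ge1/4$. Its gradient and Hessian are bounded by absolute constants.

Let $D=\lfloor d/2\rfloor$, $y\in\mathbb R^D$ and $z\in\mathbb R^{d-D}$. An instance is specified by orthonormal vectors $v_1,\dots,v_T\in\mathbb R^{d-D}$ and by *shares* $u_{t,i}\in\{\pm D^{-1/2}\}^D$, for $t\le T$ and $i\le n$. Let $U$ be the $D\times nT$ matrix of shares. Define

$$s_t=\langle v_t,z\rangle,\qquad y_t^\star=\frac1{\sqrt n}\sum_{i=1}^nu_{t,i},\qquad g_t(z)=\chi(s_1-1,\dots,s_{t-1}-1)\,\chi(s_t),$$

where the first factor of $g_1$ is $1$. The vector $y_t^\star$ is the key of stage $t$, and $g_t$ indicates that this stage is the current one.

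Let $a>0$ be a small absolute constant, fixed in Lemma 4. Put $\eta=a^3$ and $\lambda=a\sqrt n/\theta$. Define $H_i=A+P_i+Z$, where

$$\begin{aligned}
A(z)&=\sum_{t=1}^T\eta\,\Phi(s_t/\eta),\\
P_i(z,y)&=\theta\sum_{t=1}^T\Big[\Phi\big(2g_t(z)+\lambda\langle u_{t,i},y\rangle\big)-\Phi\big(2g_t(z)\big)\Big],\\
Z(z,y)&=4\eta\sum_{t=1}^Tg_t(z)\,\chi(y/a-y_t^\star)\,s_t .
\end{aligned}\tag{3}$$

The term $A$ holds completed coordinates near $1$. The average of the $P_i$ pulls $y$ toward $ay_t^\star$. Once $y$ arrives, $Z$ pushes $s_t$ away from $0$.

To control long queries, define the radial map

$$\rho(x)=\Big(1-\frac{\Phi(\|x\|/R)}{\|x\|/R}\Big)x,\qquad\rho(0)=0,$$

where $R=2C_1\sqrt{nT}$ and $C_1$ is the absolute constant of Lemma 3. The unscaled hard functions are

$$F_i(x)=\frac12\|x\|^2-H_i(\rho(x)),\qquad F=\frac1n\sum_{i=1}^nF_i.\tag{4}$$

## 7 Bit Complexity

**Theorem 2 (lower bound).** There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $0<L\le\ell\le\infty$, and suppose that

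$$N\ge C\theta,\qquad d\ge Cn^2N\log(nNq).$$

For every $(S,q)$-protocol with $S\le c\,ndN/\theta$, there are $C^\infty$ functions $f_1,\dots,f_n$ on $\mathbb R^d$ that satisfy Assumption 1 and for which

$$\Pr\big(\|\nabla f(\hat x)\|^2>\varepsilon\big)\ge3/4 .$$

**Corollary 2.** Suppose that $N\ge C\theta\log n$, $q\ge CN$ and $d\ge Cn^2N\log(nNq)$. The least $S$ for which an $\varepsilon$-accurate $(S,q)$-protocol exists is

$$\Theta\Big(\frac{d\,\Delta}\varepsilon\,\min\big\{nL,\sqrt{nL\ell}\big\}\Big).$$

For $L$-Lipschitz gradients this is $\Theta(\sqrt n\,dL\Delta/\varepsilon)$. For every $\ell\ge nL$, including one-sided smoothness, it is $\Theta(ndL\Delta/\varepsilon)$.

**Remark 3.** Theorem 2 permits a number of local queries that is exponential in $d/(n^2N)$. Its proof is unchanged if the oracle returns all derivatives. It also applies to finite sums with any number $m$ of components per worker, by taking all components of worker $i$ equal to $f_i$.

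## 8 Conclusion

For protocols with local gradient oracles, in the high-dimensional regime of Corollary 2, the optimal upload is of order $ndN/\theta$. The saving from quantization falls from $\sqrt n$ to a constant as the permitted negative curvature grows from $L$ to $nL$. Our results leave open the low-dimensional case, the weakly convex range $\ell<L$, and the model in which each worker knows its entire function.

## A Basic Identities and Inequalities

For any vectors $u,v$,

$$\|u-v\|^2\ge\tfrac12\|v\|^2-\|u\|^2.\tag{5}$$

**Majorant gap.** Suppose that a differentiable $\phi$ has Bregman divergence $\phi(x)-\phi(w)-\langle\nabla\phi(w),x-w\rangle$ between $0$ and $\frac\Lambda2\|x-w\|^2$ for all $x,w$. Then the divergence is at least $\frac1{2\Lambda}\|\nabla\phi(x)-\nabla\phi(w)\|^2$ (Nesterov, 2004, Theorem 2.1.5). Taking $\phi=\frac L2\|\cdot\|^2-f_i$ and $\Lambda=L+\ell\le2\ell$ gives

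$$M_i(x;w)-f_i(x)\ge\frac1{4\ell}\|p_i(x)-p_i(w)\|^2.\tag{6}$$

For $\ell=\infty$ this holds with right side $0$.

**Concentration.** If $u$ is uniform on the unit sphere of $\mathbb R^p$ or on $\{\pm p^{-1/2}\}^p$, then for every fixed $w$ and $r>0$,

$$\Pr(|\langle u,w\rangle|\ge r)\le2\exp\big(-pr^2/(2\|w\|^2)\big).\tag{7}$$

The one-sided bound holds without the factor $2$.

**Random shares.** If the shares are independent and uniform and $D\ge nT$, then

$$\Pr(\|U\|>8)\le e^{-3D}.\tag{8}$$

To see this, take $1/4$-nets of the two unit spheres, each with at most $9^D$ points. The norm $\|U\|$ is at most twice the maximum of $\langle w,Uw'\rangle$ over the nets (Vershynin, 2018, Section 4.4). By Hoeffding's inequality, each of these values exceeds $4$ with probability at most $e^{-8D}$. A union bound gives (8).

**Product sets.** A deterministic protocol with at most $B$ public bits partitions the tuples of private inputs into at most $2^B$ product sets, one for each transcript. This holds because each bit restricts only the speaker's input (Kushilevitz and Nisan, 1997).

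## B Quantized Majorization, Proof of Theorem 1

A bar denotes an average over workers. Define

$$\delta_i^k=p_i^{k+1}-p_i^k,\qquad r_i^k=h_i^k-p_i^k,\qquad e^k=Lx^k-\bar p^k,$$

$$J^k=\frac1{n^2}\sum_i\mathbb E\|\delta_i^k\|^2,\qquad V^k=\frac1{n^2}\sum_i\mathbb E\|r_i^k\|^2 .$$

All expectations below are finite, also when $\ell=\infty$. Indeed, $f_i=nf-\sum_{j\ne i}f_j$ is bounded below by a quadratic. The convex function $\frac L2\|\cdot\|^2-f_i$ thus grows at most quadratically, so its gradient $p_i$ grows at most linearly. Finiteness follows by induction on $k$.

**Lemma 1.** We have $\mathbb E\|e^k\|^2\le V^k+\nu^2$ and

$$\sum_{k<K}V^k\le0.11\,\theta^2\sum_{k<K}J^k+K\nu^2 .$$

*Proof.* Let $\xi_i^k=\hat\zeta_i^k-\zeta_i^k$. The update gives $r_i^{k+1}=(1-\alpha)r_i^k+\xi_i^k$, with $r_i^0=0$. Given the past and the current coins, the errors $\xi_i^k$ are centered and independent across workers. Hence the $r_i^k$ are centered and uncorrelated across workers. Since $e^k=\bar r^k+h^0+\nabla f(0)$, the first claim follows.

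Next, $\zeta_i^k=\delta_i^k-\alpha r_i^k$, so

$$V^{k+1}\le\big[(1-\alpha)^2+2\omega\alpha^2\big]V^k+2\omega J^k+\frac{\nu^2}n=(1-\alpha)V^k+2\omega J^k+\frac{\nu^2}n .$$

Sum over $k$ and divide by $\alpha$. The second claim follows from $2\omega(2\omega+1)\le0.11\theta^2$ and $2\omega+1\le1+\sqrt n/10\le n$. ∎

**Lemma 2.** Let $M^k=\frac1n\sum_iM_i(\cdot\,;w_i^k)$ and $\Psi^k=\min M^k$. Then

$$L\,\mathbb E[\Psi^k-\Psi^{k+1}]\ge\frac1{32}\mathbb E\|\nabla f(x^k)\|^2+\frac{\theta^2}8J^k-\frac{17}{16}\mathbb E\|e^k\|^2 .$$

*Proof.* The quadratics $M^k$ and $M^{k+1}$ have Hessian $LI$. Their gradients at $x^k$ are $e^k$ and $e^k-\bar\delta^k$. Therefore

$$L(\Psi^k-\Psi^{k+1})=L\big(M^k(x^k)-M^{k+1}(x^k)\big)-\tfrac12\|e^k\|^2+\tfrac12\|e^k-\bar\delta^k\|^2 .$$

A refreshed majorant equals $f_i$ at $x^k$, and the other majorants do not change. By (6) and (5),

$$L\,\mathbb E[\Psi^k-\Psi^{k+1}]\ge\frac{nL}{4\ell}J^k+\frac14\mathbb E\|\bar\delta^k\|^2-\mathbb E\|e^k\|^2.\tag{9}$$

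Given the past, the $\delta_i^k$ are independent, and each equals $0$ or $p_i(x^k)-p_i^k$ with equal probability. The conditional variance of $\delta_i^k$ is thus half of its conditional second moment. The conditional mean of $\bar\delta^k$ is $\frac12(e^k-\nabla f(x^k))$. Using (5) again,

$$\mathbb E\|\bar\delta^k\|^2=\frac14\mathbb E\|e^k-\nabla f(x^k)\|^2+\frac12J^k\ge\frac18\mathbb E\|\nabla f(x^k)\|^2-\frac14\mathbb E\|e^k\|^2+\frac12J^k .$$

Insert this into (9) and use $\frac{nL}{4\ell}+\frac18\ge\frac{\theta^2}8$. ∎

**Proof of Theorem 1.** We have $\Psi^0\le f(0)$ and $\Psi^K\ge\inf f$. Sum Lemma 2 over $k$ and apply Lemma 1. Since $\frac18-\frac{17}{16}\cdot0.11\ge\frac1{128}$,

$$\frac1{32}\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2+\frac{\theta^2}{128}\sum_{k<K}J^k\le L\Delta+\frac{17}8K\nu^2 .$$

This proves the first bound. Together with Lemma 1, it also bounds both $\sum_kJ^k$ and $\sum_kV^k$ by $C(L\Delta+K\nu^2)$. The second bound follows from $n^{-2}\sum_i\mathbb E\|\zeta_i^k\|^2\le2J^k+2V^k$. ∎

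**Proof of Corollary 1.** Put $K=\lceil256N\rceil$ and $\nu^2=\varepsilon/544$.

*Initialization.* The vectors $\nabla f_i(0)$ can be arbitrarily large, but their average satisfies $\|\nabla f(0)\|^2\le2L\Delta$. We exploit this with modular arithmetic, in the spirit of Davies et al. (2021).

Worker $i$ rounds $-\nabla f_i(0)$ to a nearest point $\tau z_i$, where $z_i\in\mathbb Z^d$ and $\tau=2\nu/\sqrt d$. Then $h^0=\frac\tau n\sum_iz_i$ is within $\nu$ of $-\nabla f(0)$. The sum $\sum_iz_i$ lies in the set $\mathcal Z$ of integer points of norm at most $Cn\sqrt{dN}$. Comparing volumes gives $\log|\mathcal Z|\le Cd\log(nN)$.

Choose a prime $p$ with $|\mathcal Z|^2<p\le2|\mathcal Z|^2$. Coordinates of points in $\mathcal Z$ differ by less than $|\mathcal Z|$, so distinct points stay distinct modulo $p$. A uniformly random linear form modulo $p$ identifies a given pair with probability $1/p$. Hence some linear form is injective on $\mathcal Z$.

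Each worker uploads the value of this form at $z_i$. The sum of these values modulo $p$ determines $h^0$. The cost is $Cnd\log(nN)$ bits.

*Iterations.* Use Example 1 with $b=\lceil10\pi d/\theta\rceil$ and $\mu=2\nu/\sqrt{1+\omega}$, so that $\omega\le\theta/20$. Theorem 1 gives $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon/4$. It also shows that the average of $\mathbb E\|\zeta_i^k\|/\mu$ is at most $C\sqrt{n(1+\omega)}\le Cn$. By Jensen's inequality, the expected upload during the iterations is at most $nK(b+C\log n)$.

Stop with an arbitrary output if this upload is about to exceed four times that bound. By two applications of Markov's inequality, the protocol succeeds with probability at least $1/2$. Each worker makes at most $K+1$ queries. ∎

## C The Hard Instance, Proof of Theorem 2

### C.1 Geometry

In this subsection we assume $\|U\|\le8$, which implies $\|y_t^\star\|\le8$. We write $P=\frac1n\sum_iP_i$ and $H=\frac1n\sum_iH_i$. Until $a$ is fixed in Lemma 4, the constants $C$ do not depend on $a\in(0,1/2]$. We use two facts throughout.

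First, the supports of $g_1,\dots,g_T$ are disjoint. The support of $g_t$ requires $|s_t|\le1/4$, while for $r>t$ the support of $g_r$ requires $|s_t-1|\le1/4$. So at each point at most one $g_t$ has a nonzero value or derivative. Since the $v_t$ are orthonormal, $\|\nabla g_t\|\le C$ and $\|\nabla^2g_t\|\le C$.

Second, $\rho$ is smooth, is the identity on the ball of radius $R$, and satisfies

$$\|\rho(x)\|\le\min\{\|x\|,2R\},\qquad\|\rho'(x)\|\le1,\qquad\|\rho''(x)\|\le C/R.\tag{10}$$

To check (10), write $\rho(x)=h(r)x$ with $r=\|x\|/R$ and $h(r)=(r-\Phi(r))/r$. The function $r-\Phi(r)$ has derivative $1-\psi(r)\in[0,1]$ and is constant for $r\ge2$. This gives the first bound. The Jacobian is symmetric with eigenvalues $1-\psi(r)$ and $h(r)$, both in $[0,1]$. Differentiating again gives $\|\rho''\|\le C(|h'(r)|+r|h''(r)|)/R\le C/R$.

**Lemma 3.** At every point $(z,y)$,

$$\Big\|\nabla_yP-a\sum_t\psi(2g_t)\,y_t^\star\Big\|\le Ca^2\|y\|,\qquad\|\nabla_zP\|\le Ca\|y\|,\tag{11}$$

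$$|Z|\le\eta,\qquad\|\nabla Z\|\le Ca^2.\tag{12}$$

Moreover, $\|\nabla H_i\|\le C_1\sqrt{nT}=R/2$ for an absolute constant $C_1\ge1$.

*Proof.* Put $\beta_{t,i}=\psi(2g_t+\lambda\langle u_{t,i},y\rangle)-\psi(2g_t)$. Since $\psi$ is Lipschitz, the vector $\beta\in\mathbb R^{nT}$ satisfies $\|\beta\|\le C\lambda\|U^\top y\|\le C\lambda\|y\|$. Differentiating (3) and using $\theta\lambda=a\sqrt n$ gives

$$\nabla_yP=a\sum_t\psi(2g_t)\,y_t^\star+\frac a{\sqrt n}U\beta,\qquad\nabla_zP=\frac{2\theta}n\sum_t\Big(\sum_i\beta_{t,i}\Big)\nabla g_t .$$

The term $aU\beta/\sqrt n$ has norm at most $Ca^2\|y\|/\theta$. Only one $t$ contributes to $\nabla_zP$, so by Cauchy–Schwarz $\|\nabla_zP\|\le C\theta\|\beta\|/\sqrt n\le Ca\|y\|$. This proves (11).

Only one $t$ contributes to $Z$, and $|s_t|\le1/4$ for that $t$. Thus $|Z|\le\eta$ and $\|\nabla Z\|\le C\eta/a$, which is (12).

Finally, $\|\nabla A\|\le\sqrt T$, $\|\nabla_yP_i\|\le8\theta\lambda\sqrt T\le8\sqrt{nT}$, and $\|\nabla_zP_i\|\le C\theta\le C\sqrt n$. ∎

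**Lemma 4.** For a sufficiently small absolute constant $a\le1/2$, the following hold.

(a) $F(0)-\inf F\le T$.

(b) If $\|\nabla F(x)\|\le\eta$, then $\rho(x)=x$ and $s_t>2\eta$ for every $t\le T$.

*Proof.* (a) We have $F(0)=0$. Write $\rho(x)=(z,y)$. By (10),

$$F(x)\ge\Big[\tfrac12\|z\|^2-A(z)\Big]+\Big[\tfrac12\|y\|^2-P(z,y)-Z(z,y)\Big].$$

The first bracket is at least $\sum_t(s_t^2/2-|s_t|)\ge-T/2$. Since $P(z,0)=0$, (11) gives $P(z,y)\le8a\|y\|+Ca^2\|y\|^2$. With (12), the second bracket is at least $-1/2$ for small $a$. Thus $F\ge-T$.

(b) Suppose that $\|\nabla F(x)\|\le\eta$. By (10) and Lemma 3, $\|x\|\le\eta+R/2<R$. Hence $\rho$ is the identity near $x=(z,y)$, and $\nabla F(x)=x-\nabla H(x)$.

The $y$-part of this identity, with (11) and (12), gives

$$\Big\|y-a\sum_t\psi(2g_t)\,y_t^\star\Big\|\le\eta+Ca^2\|y\|+Ca^2.\tag{13}$$

The sum has norm at most $8$, so $\|y\|\le10a$ for small $a$. The right side of (13) is then at most $Ca^2$, and so is $\|\nabla_zP\|+\|\nabla_zZ\|$. Projecting the $z$-part onto $v_1,\dots,v_T$ now gives

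$$\sum_t\big(s_t-\psi(s_t/\eta)\big)^2\le Ca^4.\tag{14}$$

Assume that $s_t\le2\eta$ for some $t$, and take the first such $t$. For $r<t$ we have $\psi(s_r/\eta)=1$, so (14) gives $\sum_{r<t}(s_r-1)^2\le Ca^4$. If $s_t<0$, then (14) gives $|s_t|\le Ca^2$. Otherwise $|s_t|\le2\eta$. For small $a$, it follows that $g_t=1$ in a neighborhood of $z$, and all other $g_r$ vanish there. In particular, $\nabla_zP=0$ at $x$.

Now (13) reads $\|y/a-y_t^\star\|\le Ca$, which is less than $1/8$ for small $a$. Hence $Z=4\eta s_t$ near $x$, and

$$\langle v_t,\nabla_zF(x)\rangle=s_t-\psi(s_t/\eta)-4\eta\le-2\eta .$$

This contradicts $\|\nabla F(x)\|\le\eta$. ∎

From now on $a$ and $\eta$ are fixed absolute constants.

**Lemma 5.** For an absolute constant $C_0\ge1$ and all $i$,

$$-C_0\frac n\theta\,I\preceq\nabla^2F_i\preceq C_0\theta\,I .$$

*Proof.* The Hessians of $A$ and $Z$ have norm at most $C$, by orthonormality and by disjointness of supports, respectively. With $w_t=(2\nabla g_t,\lambda u_{t,i})$,

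$$\nabla^2P_i=\theta\sum_t\psi'\big(2g_t+\lambda\langle u_{t,i},y\rangle\big)\,w_tw_t^\top+\theta\sum_t\Big[2\beta_{t,i}\nabla^2g_t-4\psi'(2g_t)\nabla g_t\nabla g_t^\top\Big],$$

where the second term acts on the $z$-block. That term has norm at most $C\theta$, because $|\beta_{t,i}|\le1$ and only one $t$ contributes. The first term is positive semidefinite, with norm at most

$$C\theta\Big(\sum_t\|\nabla g_t\|^2+\lambda^2\|U\|^2\Big)\le C\Big(\theta+\frac n\theta\Big)\le C\frac n\theta .$$

Here we used $\theta\le\sqrt n$. Hence $-C\theta I\preceq\nabla^2H_i\preceq C(n/\theta)I$.

The Hessian of $H_i\circ\rho$ is $\rho'^\top(\nabla^2H_i)\rho'$ plus a term of norm at most $\|\nabla H_i\|\,\|\rho''\|\le C$. Since $\|\rho'\|\le1$ and $1\le\theta\le n/\theta$, the claim follows from (4). ∎

### C.2 Information

The definitions in this subsection apply to every $U$.

For $t\le T$, obtain $H_i^t$ from (3) by keeping all terms with index less than $t$, together with the $t$-th term of $P_i$. In that term, replace the factor $\chi(s_t)$ of $g_t$ by $1$. Let $F_i^t(x)=\frac12\|x\|^2-H_i^t(\rho(x))$. The function $F_i^t$ depends only on $v_1,\dots,v_{t-1}$, the shares of stages before $t$, and the single share $u_{t,i}$.

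Call a point $x$ with $\rho(x)=(z,y)$ *$t$-blind* if

1. $|s_r|<\eta$ for all $r\ge t$;
2. $\lambda|\langle u_{r,j},y\rangle|<1$ for all $r>t$ and all $j$;
3. $\|y/a-y_t^\star\|>1/4$.

**Lemma 6.** The $t$-blind points form an open set, and $F_i=F_i^t$ on this set for every $i$.

*Proof.* The three conditions are open. By condition 1, the terms of $A$ with index at least $t$ vanish, $\chi(s_t)=1$, and $g_r=0$ for $r>t$. The terms of $Z$ with index greater than $t$ therefore vanish. By condition 2, so do those of $P_i$. Condition 3 removes the $t$-th term of $Z$. ∎

**Proof of Theorem 2.**

*Scaling.* Put

$$T=\Big\lfloor\frac{\eta^2N}{C_0\theta}\Big\rfloor,\qquad\sigma=\frac{C_0\theta\sqrt\varepsilon}{L\eta},\qquad f_i(x)=\frac{L\sigma^2}{C_0\theta}F_i(x/\sigma).$$

The hypothesis on $N$ gives $1\le T\le N$.

Suppose that $\|U\|\le8$. By Lemma 5, the curvature of $f_i$ lies in $[-nL/\theta^2,L]\subseteq[-\ell,L]$. By Lemma 4(a), $f(0)-\inf f\le L\sigma^2T/(C_0\theta)\le\Delta$. So Assumption 1 holds.

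Also, $\|\nabla f(x)\|^2\le\varepsilon$ if and only if $\|\nabla F(x/\sigma)\|\le\eta$. We may therefore treat the protocol as acting on the $F_i$.

Put $B=\lfloor nD/32\rfloor$. For small enough $c$, the bit budget satisfies $S<TB$. Regard the output as one additional, final query of worker $1$.

*An ideal run.* Draw $(v_1,\dots,v_T)$ as a uniformly random orthonormal frame, and independently draw all shares independently and uniformly. Fix the seed. Say that the protocol is in *phase* $t$ while the number of uploaded bits lies in $[(t-1)B,\,tB)$. Only phases $t\le T$ occur. In the *ideal run*, a query of worker $i$ in phase $t$ is answered using $F_i^t$.

Suppose that every query of the ideal run is blind for its phase. By Lemma 6 and induction over the steps, the real run coincides with the ideal run. The point $\rho(\hat x)$ then has $|s_T|<\eta$. If also $\|U\|\le8$, Lemma 4(b) gives $\|\nabla F(\hat x)\|>\eta$.

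It remains to bound the probability of a query that is not blind. Fix $t\le T$, $i\le n$ and $j\le q+1$. Let $x$ be the $j$-th query of worker $i$ in phase $t$ of the ideal run, or $x=0$ if there is no such query.

*Conditions 1 and 2.* The point $x$ is determined by $v_1,\dots,v_{t-1}$ and the shares of stages at most $t$. Given these, each $v_r$ with $r\ge t$ is uniform on the unit sphere of a subspace of dimension at least $D-T\ge D/2$. Each later share is still uniform.

We have $\|\rho(x)\|^2\le4R^2\le CnT$ and $\lambda^2\le n$. By (7), each of the at most $T+nT$ inequalities in conditions 1 and 2 fails with probability at most $2\exp(-cD/(n^2T))$.

*Condition 3.* Condition on the frame and on the shares of stages before $t$. This fixes the entire ideal run before phase $t$. During phase $t$, the oracle of each worker depends only on its own share of stage $t$.

The at most $B$ bits of this phase therefore form a deterministic protocol on the independent inputs $u_{t,1},\dots,u_{t,n}$. The point $x$ is a function of the transcript of this protocol and of $u_{t,i}$. By Lemma 7 below, condition 3 fails with probability at most $3n\exp(-D/(256n^2))$.

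*Union bound.* Sum over $t,i,j$ and use (8). The probability that $\|U\|>8$ or that some query is not blind is at most

$$e^{-3D}+14\,n^2T^2q\,\exp\big(-cD/(n^2T)\big).$$

By the hypothesis on $d$, this is at most $1/4$, for every seed. So with probability at least $3/4$ over the instance and the seed, $\|U\|\le8$ and the protocol fails. By averaging, some fixed instance with $\|U\|\le8$ makes the protocol fail with probability at least $3/4$. ∎

**Proof of Corollary 2.** Theorem 2 gives the lower bound. For the upper bound, the hypotheses give

$$\log(nN)\le\tfrac32\log n+\log(N/\theta)\le CN/\theta,\qquad\log n\le Cd/\theta .$$

Hence the first term of Corollary 1 absorbs the other two. Finally, $nL/\theta=\min\{nL,\sqrt{nL\ell}\}$. ∎

## D Technical Lemma

**Lemma 7.** Let $n\ge2$, let $u_1,\dots,u_n$ be independent and uniform on $\{\pm D^{-1/2}\}^D$, and let $y^\star=n^{-1/2}\sum_ju_j$. Partition the set of tuples $(u_1,\dots,u_n)$ into at most $2^{nD/32}$ product sets, and let $\Pi$ be the set containing the random tuple. For every $i$ and every function $\hat y$,

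$$\Pr\big(\|\hat y(\Pi,u_i)-y^\star\|\le1/4\big)\le3n\,e^{-D/(256n^2)} .$$

*Proof.* Fix $u_i$, and let $p$ be the conditional success probability. The partition induces a partition of the tuples $u=(u_j)_{j\ne i}$ into at most $2^{nD/32}$ product sets, which we call cells. The estimate $\hat y$ is constant on each cell.

Draw $u'$ uniformly from the cell containing $u$. Given the cell, $u$ and $u'$ are independent and identically distributed. By Jensen's inequality, the estimate succeeds for both with probability at least $p^2$. The triangle inequality then gives

$$p^2\le\Pr\Big(\Big\|\sum_{j\ne i}(u_j-u_j')\Big\|^2\le\frac n4\Big).\tag{15}$$

We expand the square and treat its two parts separately.

*Diagonal terms.* The inequality $\sum_{j\ne i}\|u_j-u_j'\|^2\le n-1$ says that $u$ and $u'$ differ in at most a quarter of their $(n-1)D$ signs. By Hoeffding's inequality, a Hamming ball of this radius has uniform measure at most $e^{-(n-1)D/8}\le e^{-nD/16}$.

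Given $u$ in a cell of measure $\gamma$, the tuple $u'$ lies in the ball around $u$ with probability at most $e^{-nD/16}/\gamma$. That cell occurs with probability $\gamma$. Summing over cells,

$$\Pr\Big(\sum_{j\ne i}\|u_j-u_j'\|^2\le n-1\Big)\le2^{nD/32}e^{-nD/16}\le e^{-nD/32}.$$

*Cross terms.* Cells are product sets, so exchanging $u_j$ with $u_j'$ for one index $j$ preserves the joint law of $(u,u')$. For $j\ne l$, each of the pairs

$$(u_j,u_l),\quad(u_j,u_l'),\quad(u_j',u_l),\quad(u_j',u_l')$$

therefore consists of two independent uniform vectors. By (7), all of these inner products have absolute value at most $1/(8n)$, except with probability $4n^2e^{-D/(128n^2)}$. In that case,

$$\Big|\sum_{j\ne l}\langle u_j-u_j',\,u_l-u_l'\rangle\Big|\le\frac{(n-1)(n-2)}{2n}\le\frac{n-1}2 .$$

Outside the two exceptional events, the squared norm in (15) exceeds $(n-1)/2\ge n/4$. Thus

$$p^2\le e^{-nD/32}+4n^2e^{-D/(128n^2)}\le5n^2e^{-D/(128n^2)} .$$

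Take square roots and average over $u_i$. ∎
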